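# Constrained high-dimensional regression with unknown sparsity and unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Pan, Zhu and Zhou (2013) proved that constrained $L_0$-regression recovers the true model when the degree of separation is at least $d_1\sigma^2\log p/n$ with $d_1>36$, provided that the true model size is given. We remove this proviso and lower the constant. A data-driven constraint, which uses neither the model size nor the noise variance, is selection consistent for $d_1>6+4\sqrt2$. This holds for every design and every model size below the sample size. For model sizes $p^{o(1)}$ and $\log p=o(n)$, we find the exact worst-case constants: 8 for the constrained method and 4 over all methods. Both are attained without knowing the model size or the variance. We also show that $L_0$-regularization, however it is tuned, can require a separation larger by a factor of nearly the model size. The main tool is an inequality showing that a model which is selected again after its residuals are reflected and inflated cannot substantially underestimate the variance.

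**Keywords** Adaptation · Best subset selection · Degree of separation · Exact constants · Unknown variance

## 1 Introduction

Guarantees for feature selection are often proved for a tuning parameter that depends on the unknown truth. Whether the data can supply that parameter is a separate question. It is delicate when the features are strongly correlated and the noise level is unknown. We answer it for constrained least squares, assuming only that the true model is separated from its competitors of equal or smaller size.

We observe
$$Y=\mu+\sigma\xi,\qquad \mu=X\beta^0,\qquad \xi\sim N(0,I_n),\tag{1}$$
where $X$ is a fixed $n\times p$ matrix. Let $A_0$ be the support of $\beta^0$ and $p_0=|A_0|$. For $A\subseteq\{1,\dots,p\}$, let $V_A$ be the span of the columns indexed by $A$, let $P_A$ be the projection onto $V_A$, and put $R(A)=\|(I-P_A)Y\|^2$. The oracle estimator $\hat\beta^{ol}$ is the least squares estimator on $A_0$. The degree-of-separation condition of Shen et al. (2013) is
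$$C_{\min}\equiv\min_{A\ne A_0,\ |A|\le p_0}\frac{\|(I-P_A)\mu\|^2}{n|A_0\setminus A|}\ \ge\ l\equiv d_1\sigma^2\frac{\log p}{n},\tag{2}$$
with $C_{\min}=\infty$ if $p_0=0$. It implies that the columns in $A_0$ are linearly independent. The band $B_0(u,l)$ consists of all $\beta^0$ with $p_0\le u$ and $C_{\min}\ge l$. The constrained $L_0$-method solves
$$\min_\beta\ \|Y-X\beta\|^2\quad\text{subject to}\quad\|\beta\|_0\le K.\tag{3}$$

Shen et al. (2013) showed that (2) is necessary for uniform selection consistency, with a design-dependent constant $d_1\le1/4$. Their main result, Theorem 2, states that (3) reconstructs $\hat\beta^{ol}$ when $d_1>36$ and $K=p_0$. Their results for regularization avoid setting $K=p_0$, but use a penalty level that depends on $\sigma$. They also require either separation from models of size up to $\alpha p_0$ with $\alpha>1$, or (2) with $p_0\log(p/p_0)$ in place of $\log p$. They left open whether regularization is really suboptimal.

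Later work has refined the case of known $p_0$. Guo et al. (2020) treated approximate minimizers of (3), and Roy et al. (2023) incorporated complexity measures of the design, both with unspecified constants. Exact constants are known for orthogonal designs (Butucea et al. 2018) and independent Gaussian designs (Roy et al. 2022). For unknown $p_0$, Chen and Chen (2008) and Gao and Aragam (2025) use penalized criteria and assume separation from models larger than the true one. For unknown $\sigma$, the guarantees of Baraud et al. (2009) cover model sizes $k$ with $k\log(p/k)$ at most of order $n$. Verzelen (2012) proved that this restriction is intrinsic to prediction over $L_0$-balls: beyond it, for some designs, no estimator adapts to both sparsity and variance.

Our main result, Theorem 2, shows that there is no such barrier under (2). We construct $\hat K$ from $(X,Y)$ so that (3) reconstructs $\hat\beta^{ol}$ whenever $d_1>6+4\sqrt2\approx11.66$. This holds for every design and every $p_0\le n-1$. When $\log p_0=o(\log p)$, any $d_1>8$ suffices, and Theorem 1 shows that 8 cannot be lowered even if $K=p_0$ is given. To our knowledge, no earlier method was known to be consistent under (2) alone with both $p_0$ and $\sigma$ unknown.

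Two further results compare the constrained method with its alternatives. Theorem 3 shows that the order $p_0\log(p/p_0)$ is necessary for regularization. Theorems 1 and 4 show that, for model sizes $p^{o(1)}$, the best constant valid for all designs is exactly 4, again with $p_0$ and $\sigma$ unknown.

Section 2 gives the lower bounds. Section 3 constructs the data-driven constraint, Section 4 treats regularization, and Section 5 attains the constant 4. Proofs are in the appendix. All limits are taken as $p\to\infty$, and the other dimensions may depend on $p$.

## 2 Necessary conditions

We first bound from below the constants that can hold for all designs. Rescaling columns, with the corresponding rescaling of $\beta^0$, changes neither $C_{\min}$ nor $R(A)$. All designs in this article may therefore be standardized.

**Theorem 1** (Necessary constants) *Let $\log p=o(n)$ and $1\le p_0\le\min(n,p)/2$, with $p_0$ and $\sigma$ known.*

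(A) *If $d_1<4$, there are designs for which*
$$\inf_{\hat A}\ \sup_{\beta^0:\ |A_0|=p_0,\ C_{\min}\ge l}P(\hat A\ne A_0)\to1.$$

(B) *If $d_1<8$, there are $(X,\beta^0)$ satisfying (2) such that, with probability tending to one, no global minimizer of (3) has support $A_0$, for any $K$.*

Part (A) uses a nearly equicorrelated design. Gao and Aragam (2025) used equicorrelation to obtain the order of the threshold. In part (B), the true feature lies at the center of a cluster of spurious features.

## 3 Constrained method

Choosing $K$ requires a scale against which to judge reductions in $R$. The residuals of the best model of size $k$ do not provide one directly, because the search can make them far too small when $k\log p$ exceeds $n$. We first give a checkable condition that rules this out.

### 3.1 Stable models

A *selector* is a measurable map $\phi$ from $\mathbb R^n$ to subsets of $\{1,\dots,p\}$ of size less than $n$. For $\nu>0$, put
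$$t(m,\nu)=\exp\big(\sqrt{\nu/m}+\nu/m\big),\qquad U(A,\nu)=t(n-|A|,\nu)^2\,\frac{R(A)}{n-|A|}.$$
Call $A$ *$(\phi,\nu)$-stable* if
$$\phi\big(P_AY\pm t(n-|A|,\nu)(I-P_A)Y\big)=A\quad\text{for both signs.}\tag{4}$$

**Lemma 1** (Stable models do not overfit) *For every selector $\phi$, every $\mu\in\mathbb R^n$ and all $\sigma,\nu>0$,*
$$P\big(U(A,\nu)\le\sigma^2\text{ for some }(\phi,\nu)\text{-stable }A\big)\le e^{-\nu}.\tag{5}$$

For a constant selector, (5) is a chi-square tail bound for one fixed model. The lemma gives the same bound after an arbitrary search. A union bound over models of size $k$ would instead replace $\nu$ by $\nu+k\log p$, inflating $U$ by a factor of at least $p^{2k/(n-k)}$.

Tuning by stability under perturbation is a familiar idea (Meinshausen and Bühlmann 2010). The perturbation (4) and the inequality (5) appear to be new.

### 3.2 A data-driven constraint

Let $k^*=\min(n-1,p)$. For $0\le k\le k^*$, let $\phi_k(y)$ minimize $\|(I-P_A)y\|$ over $|A|=k$, with ties broken lexicographically. Put $\hat A_k=\phi_k(Y)$, so that least squares on $\hat A_k$ solves (3) with $K=k$. Given an error level $0<\delta\le1/2$, define
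$$\nu_m=\log\frac{m(m+1)}{\delta},\qquad q_m=\sqrt m+\sqrt{2\log(1/\delta)},\qquad a=1+\sqrt{2\log(p/\delta)}.$$

**Algorithm 1**

*Step 1.* (Noise level) Set $U_k=U(\hat A_k,\nu_{n-k})$ if $\hat A_k$ is $(\phi_k,\nu_{n-k})$-stable, and $U_k=U(\hat A_k,\nu_{n-k}+k\log p)$ otherwise. Let $\hat\sigma^2=\min_{0\le k\le k^*}U_k$.

*Step 2.* (Comparison) Accept $k$ if
$$R(\hat A_k)\le q_{n-k}^2\hat\sigma^2\quad\text{and}\quad R(\hat A_k)-R(\hat A_k\cup\hat A_j)\le a^2|\hat A_j\setminus\hat A_k|\,\hat\sigma^2\ \text{ for all }k<j\le k^*.\tag{6}$$

*Step 3.* (Selection) Let $\hat K$ be the smallest accepted $k$, or $k^*$ if none is accepted. Return $\hat A=\hat A_{\hat K}$ and a least squares estimator $\hat\beta$ on $\hat A$.

The algorithm solves (3) three times for each $k$. Steps 2 and 3 follow the principle of Lepski (1990), with tests in the style of Baraud et al. (2003).

**Theorem 2** (Error bound for the data-driven constraint) *Under (1), let $X$ be arbitrary and $m=n-p_0\ge1$. Put $\bar p_0=\max(p_0,1)$,*
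$$b=1+\sqrt{2\log(p\bar p_0/\delta)},\qquad\rho=t(m,\nu_m)\,q_m/\sqrt m.$$
*If*
$$\sqrt{nC_{\min}}/\sigma>b+(2\rho-1)\min(a,q_{m+1}),\tag{7}$$
*then $P(\hat\beta\ne\hat\beta^{ol})\le P(\hat A\ne A_0)\le7\delta$. Moreover:*

(A) *Take $\delta=(\log p)^{-1/4}$ and fix $\varepsilon>0$. Then $P(\hat A\ne A_0)\to0$ uniformly over all $n$, $X$, $\sigma$ and $\beta^0$ with $p_0<n$ and*
$$nC_{\min}\ge(1+\varepsilon)\sigma^2\Big(\sqrt{2\log p}+\sqrt{2\log(p\bar p_0)}\Big)^2.\tag{8}$$
*In particular, (2) suffices with $d_1>6+4\sqrt2$, and with $d_1>8$ if $\log\bar p_0=o(\log p)$.*

(B) *Let $\log p=o(n)$, $1\le u\le n/2$ and $\vartheta=\limsup\log u/\log p$. Take $\delta=p^{-\kappa}$, and suppose that the constants $\kappa$ and $d_1$ satisfy*
$$\kappa>\limsup\Big(\frac{2\log n}{\log p}+\frac{4u}{n-u}\Big),\qquad d_1>2\big(\sqrt{1+\kappa}+\sqrt{1+\kappa+\vartheta}\big)^2.$$
*Then, uniformly over $X$, $\sigma$ and $\beta^0\in B_0(u,l)$,*
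$$n^{-1}E\|X(\hat\beta-\beta^0)\|^2=\sigma^2\,\frac{p_0+o(1)}{n}.$$

Part (A) covers every model size allowed in Theorem 2 of Shen et al. (2013), including the case of a single residual degree of freedom. Together with Theorem 1(B), it shows that when $\log p_0=o(\log p)$ and $\log p=o(n)$, choosing $K$ from the data costs nothing to first order in the worst-case threshold.

Part (B) has additional growth conditions, but gives the oracle risk with no upper bound on $\|X\beta^0\|$. If $u=o(n)$ and $n\le p$, it permits $d_1=28$. If also $\log n=o(\log p)$, it permits any $d_1>8$. This is compatible with Verzelen (2012), whose lower bounds range over whole $L_0$-balls and not over bands.

## 4 Regularization

We now show that the $L_0$- and truncated $L_1$-regularization criteria,
$$\tfrac12\|Y-X\beta\|^2+\lambda\|\beta\|_0,\qquad\tfrac12\|Y-X\beta\|^2+\lambda\sum_{j=1}^p\min(|\beta_j|/\tau,1),\tag{9}$$
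admit no analogue of Theorem 2. For an integer $h\ge0$, define $C^{(h)}_{\min}$ as in (2), with the minimum taken over $A\not\supseteq A_0$ and $|A|\le p_0+h$. Thus $C^{(0)}_{\min}=C_{\min}$.

**Theorem 3** (Failure of the whole regularization path) *Let $p_0\ge2$, $g=p_0+h+1$ and $D=\lfloor\log_2((p-p_0)/g)\rfloor$. Assume $D\ge4$, $n\ge g(D+2)$ and $gD/(h+2)\to\infty$. There are $(X,\beta^0)$ with*
$$C_{\min}=C^{(h)}_{\min}=\frac{\sigma^2gD}{4(h+2)n}$$
*for which the following holds with probability tending to one. No real $\lambda$ makes $A_0$ a minimizer of $R(A)/2+\lambda|A|$ over $|A|\le p_0+h+2$, and $\hat\beta^{ol}$ is not a global minimizer of either criterion in (9) for any $\lambda\ge0$ and $\tau>0$.*

For $h=0$, the separation is of order $\sigma^2p_0\log(p/p_0)/n$. This matches the order of the sufficient condition stated for $\alpha=1$ in Theorems 4 and 5 of Shen et al. (2013). On the same instances, Algorithm 1 is consistent as soon as $(p_0+1)D\ge94\log p$. Taking $h\approx(\alpha-1)p_0$ shows that the factor $1/(\alpha-1)$ in their conditions for $\alpha>1$ is also unavoidable.

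The failure extends to any criterion $F(R(A))+G(|A|)$ with $F$ and $G$ concave and $F'>0$. Indeed, bounding $F$ and $G$ by supporting lines shows that a minimizer also minimizes $R(A)/2+\lambda|A|$ for some $\lambda$. This covers AIC, BIC and the extended BIC.

It was known that the constrained and regularized paths can differ (see Soussen et al. 2015), and that $L_0$-regularization can have a suboptimal Hamming error (Jin et al. 2014). Theorem 3 gives a gap in the required separation that grows with the model size.

## 5 Attaining the minimal degree of separation

Theorem 1 leaves a factor of two between the constrained method and the general lower bound. We close it with a different selector, starting from known variance.

**Lemma 2** *Let $\sigma=1$, $d>4$ and $\log u=o(\log p)$. There is $c>0$ such that, for all large $p$ and every $n>u$ and $X$, some selector $\phi$ with values of size at most $u$ satisfies*
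$$\sup_{\beta^0\in B_0(u,\ d\log p/n)}P(\phi(Y)\ne A_0)\le p^{-c}.$$

The proof interpolates between (1) and an orthogonal model. The underlying principle, that increasing pairwise distances increases the information in a Gaussian channel, is the entropic Kneser–Poulsen theorem of Aishwarya and Li (2024). That theorem does not apply directly, because the coefficients are nuisance parameters here. We handle them through the information identity of Guo et al. (2005). Lemma 1 then removes the knowledge of $\sigma$.

**Theorem 4** (Exact constant) *Let $1\le u\le n/2$, $\log u=o(\log p)$, $\log p=o(n)$ and $d_1>4$. For every $X$ there is a selector $\tilde A$, constructed from $(X,u,d_1)$ only, such that*
$$\sup_X\ \sup_{\sigma>0}\ \sup_{\beta^0\in B_0(u,l)}P(\tilde A\ne A_0)\to0.$$

By Theorem 1(A), the constant 4 is optimal. When $\log n=o(\log p)$, as in the case of exponentially many features, one may take $u=\lfloor n/2\rfloor$. Unlike Algorithm 1, this selector comes from a minimax theorem and is not explicit. When $u$ is a power of $p$, our results place the optimal constant in $[4,\,6+4\sqrt2]$ but do not determine it.

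## 6 Appendix

Write $L=\log p$. We take $\sigma=1$, by rescaling, except in the proof of Theorem 4. Gaussian concentration gives, for a projection $\Pi$ of rank at most $r$,
$$P\big(\|\Pi\xi\|>\sqrt r+\sqrt{2z}\big)\le e^{-z},\qquad z\ge0.\tag{10}$$

**Proof of Theorem 1** Let $N=p-p_0+1$ and $\eta=3\sqrt{L/n}\to0$. There are unit vectors $w_1,\dots,w_N$ in the span of the coordinate vectors $e_{p_0+1},\dots,e_n$ with $|w_j^Tw_k|\le\eta$ for $j\ne k$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail this with probability at most $p^2e^{-n\eta^2/4}<1$.

Take as columns $x^{(j)}=Me_1+w_j$ for $j\le N$, together with $e_2,\dots,e_{p_0}$. Let $\beta^{(j)}$ have coefficient $\gamma$ on $x^{(j)}$, coefficient $M$ on each of $e_2,\dots,e_{p_0}$, and zero elsewhere. Call its support $A_j$.

A set of size at most $p_0$ that is not one of the $A_k$ omits some $e_i$ or all the $x^{(k)}$. Its span is then at distance at least $M\min(1,\gamma)$ from $X\beta^{(j)}$. The distance from $X\beta^{(j)}$ to $V_{A_k}$ tends to $\gamma\|w_j-w_k\|$ as $M\to\infty$. Hence
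$$\lim_{M\to\infty}nC_{\min}(\beta^{(j)})=\gamma^2\min_{k\ne j}\|w_j-w_k\|^2.\tag{11}$$

For (A), take $\gamma^2=dL$ with $d_1/2<d<2$. By (11), every $\beta^{(j)}$ satisfies (2) when $p$, and then $M$, is large. Let $Q_j$ be the law of $Y$ under $\beta^{(j)}$. Let $Q=N(X\beta^{(j)}-\gamma w_j,I)$, which does not depend on $j$. Under $Q_j$, $\log(dQ_j/dQ)$ is $N(\gamma^2/2,\gamma^2)$. For fixed $c\in(d/2,1)$, it follows that
$$Q_j(\hat A=A_j)\le p^c\,Q(\hat A=A_j)+o(1),$$
uniformly in $j$ and $\hat A$. The average over $j$ is at most $p^c/N+o(1)\to0$.

For (B), replace $w_1$ by $0$. Take $\beta^0=\beta^{(1)}$ and $\gamma^2=dL$ with $d_1<d<8$. Then (11) gives (2) for large $M\ge1$. The oracle coefficient of $x^{(1)}$ is $\hat\gamma=\gamma+\xi_1/M$. Replacing $x^{(1)}$ by $x^{(k)}$ in the oracle fit shows that
$$R(A_k)\le R(A_0)-\hat\gamma\,(2w_k^T\xi-\hat\gamma),\qquad k\ge2.$$
Slepian's comparison with normal variables of common correlation $\eta$ gives $\max_{k\ge2}w_k^T\xi\ge(1-o_P(1))\sqrt{2L}$. Since $d<8$, with probability tending to one some $A_k$ has $R(A_k)<R(A_0)$. This $A_k$ is feasible in (3) whenever $A_0$ is. ∎

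**Proof of Lemma 1** Fix $A$, and put $m=n-|A|$ and $t=t(m,\nu)$. Write $y=v+r$ with $v=P_Ay$, and define $Jy=v-r$ and $Ty=v+tr$. Let $S$ be the set of $y$ at which $A$ is stable. Both $S$ and $TS$ are invariant under $J$, and $TS\subseteq\{\phi=A\}$.

Let $f$ be the density of $Y$ and $\bar f=(f+f\circ J)/2$. For some function $f_0\ge0$,
$$\bar f(v+r)=f_0(v)\,e^{-\|r\|^2/2}\cosh(r^T\mu).$$
Since $t\ge1$, we have $\bar f(Ty)\ge\bar f(y)e^{-(t^2-1)\|r\|^2/2}$. A $J$-invariant function has the same integral against $f$ and $\bar f$, and $\det T\ge t^m$. Therefore
$$P(\phi(Y)=A)\ \ge\int_{TS}\bar f\ \ge\ t^m\int_S\bar f(Ty)\,dy\ \ge\ EW_A,$$
where
$$W_A=1\{A\text{ is stable}\}\ t^m\exp\{-(t^2-1)R(A)/2\}.$$
The events $\{\phi(Y)=A\}$ are disjoint, so $E\sum_AW_A\le1$.

Now suppose that $A$ is stable and $U(A,\nu)\le1$, that is, $R(A)\le m/t^2$. Put $s=2\nu/m$ and $z=\log t^2=s+\sqrt{2s}$. Using $e^{-z}\ge(2-z)/(2+z)$ and $z^2\ge s(2+z)$,
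$$\log W_A\ge\frac m2\,(z-1+e^{-z})\ge\frac m2\,\frac{z^2}{2+z}\ge\nu.$$
Markov's inequality for $\sum_AW_A$ gives (5). ∎

**Proof of Theorem 2** Put $P_0=P_{A_0}$, $\Pi_A=P_{A\cup A_0}$, $\Delta=\sqrt{nC_{\min}}$ and $\bar a=\min(a,q_{m+1})$. Each of the vectors $\xi^\pm=P_0\xi\pm(I-P_0)\xi$ is standard normal. Consider the events

- $E_1$: $\hat\sigma>1$;
- $E_2$: $\|(I-P_0)\xi\|\le q_m$;
- $E_3$: $\|(\Pi_A-P_0)\xi\|\le a\sqrt{|A\setminus A_0|}$ for all $A$;
- $E_4$: $\|(\Pi_A-P_A)\xi^\pm\|\le b\sqrt{|A_0\setminus A|}$ for both signs and all $A\ne A_0$ with $|A|\le p_0$.

Apply Lemma 1 to $\phi_k$ at level $\nu_{n-k}$, and to each of the at most $p^k$ constant selectors of size $k$ at level $\nu_{n-k}+kL$. This gives $P(E_1^c)\le2\sum_ke^{-\nu_{n-k}}\le2\delta$. By (10), $P(E_2^c)\le\delta$ and
$$P(E_3^c)\le\sum_{j\ge1}\binom pj(\delta/p)^j\le e^\delta-1.$$
The number of sets in $E_4$ with $|A_0\setminus A|=i$ is at most $\binom{p_0}i\sum_{j\le i}\binom{p-p_0}j\le(pp_0)^i/i!$. For each of them, $\Pi_A-P_A$ has rank at most $i$. Thus (10) gives $P(E_4^c)\le2(e^\delta-1)$. Since $e^\delta-1\le1.3\delta$, all four events hold with probability at least $1-7\delta$. We work on their intersection.

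We first show that $A_0$ is selected at size $p_0$ and is stable. Let $1\le t\le\rho$ and
$$y=P_0Y\pm t(I-P_0)Y=\mu+\xi^\pm\pm(t-1)(I-P_0)\xi.$$
Take $A\ne A_0$ with $|A|=p_0$, and put $i=|A_0\setminus A|$ and $w=\|(\Pi_A-P_0)\xi\|$. By $E_2$ and $E_3$, $w\le\bar a\sqrt i$. Since $(\Pi_A-P_A)(I-P_0)=(I-P_A)(\Pi_A-P_0)$, the event $E_4$ and (7) give
$$\|(\Pi_A-P_A)y\|\ge(\Delta-b)\sqrt i-(t-1)w>tw=\|(\Pi_A-P_0)y\|.$$
Squaring and adding $\|(I-\Pi_A)y\|^2$ yields $\|(I-P_A)y\|>\|(I-P_0)y\|$. Hence $\phi_{p_0}(y)=A_0$. The choice $t=1$ gives $\hat A_{p_0}=A_0$, and the choice $t=t(m,\nu_m)$ gives stability. By $E_1$ and $E_2$, it follows that $1<\hat\sigma\le\rho$.

The size $p_0$ is therefore accepted, by $E_2$ and $E_3$. For $k<p_0$, put $A=\hat A_k$ and $i=|A_0\setminus A|\ge p_0-k$. Then $n-k\le i(m+1)$, so $q_{n-k}\le\sqrt i\,q_{m+1}$. By $E_4$ and (7),
$$\sqrt{R(A)}\ge\sqrt{R(A)-R(A\cup A_0)}\ge(\Delta-b)\sqrt i>\rho\bar a\sqrt i\ge\hat\sigma\min(a\sqrt i,\,q_{n-k}).$$
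So one of the inequalities in (6) fails, with $j=p_0$. Thus $\hat K=p_0$, which proves the error bound.

For (A), we have $a=(1+o(1))\sqrt{2L}$ and $b=(1+o(1))\sqrt{2\log(p\bar p_0)}$. If $m\ge L^{1/4}$, then $\log(1/\delta)\le\log m$, so $\rho\to1$ uniformly. If $m<L^{1/4}$, then $\nu_m/m\le1+\log(1/\delta)$ gives $\rho\le L^{1/4+o(1)}$. In that case $\rho\,q_{m+1}\le L^{3/8+o(1)}=o(\sqrt L)$. In both cases (8) implies (7) for large $p$.

For (B), the assumptions give $\rho\to1$, so (7) holds for large $p$. It remains to bound the loss on $\{\hat A\ne A_0\}$. Put $\bar t=t(m,\nu_m+p_0L)$. If $\hat K\ge p_0$, then $R(\hat A)\le\|\xi\|^2$. If $\hat K<p_0$, then $\hat K$ was accepted, so
$$R(\hat A)\le q_n^2U_{p_0}\le q_n^2\,\bar t^{\,2}\|\xi\|^2/m.$$
Hence both $\|X\hat\beta-\mu\|$ and $\|X\hat\beta^{ol}-\mu\|$ are always at most $2q_n\bar t\,\|\xi\|/\sqrt m$. The Cauchy–Schwarz inequality and $E\|\xi\|^4\le3n^2$ give
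$$\big|E\|X\hat\beta-\mu\|^2-p_0\big|\le4\sqrt{21\delta}\ q_n^2\,\bar t^{\,2}\,\frac nm\le n\,p^{2u/(n-u)-\kappa/2+o(1)}\to0.\qquad∎$$

**Proof of Theorem 3** Among the $n$ coordinates, choose one with unit vector $e$, a further $p_0+g-2$ spanning a space $\mathcal F$, and $g$ further disjoint blocks of size $D$. Choose $f_1,\dots,f_{p_0-1},v_1,\dots,v_g$ spanning $\mathcal F$ whose only linear relation, up to scale, is $\sum_jf_j=\sum_iv_i$. Put $\gamma^2=gD/(4(h+2))$ and $c=\sqrt{2/\pi}$.

The true columns are $e$, with coefficient $\gamma$, and $Mf_1,\dots,Mf_{p_0-1}$, with coefficient one. The spurious columns form $g$ groups. Group $i$ consists of the vectors $Mv_i+cw$, where $w$ ranges over the $2^D$ sign vectors supported on block $i$. Repeat spurious columns as needed to obtain $p$ columns.

Let $A\not\supseteq A_0$ and $|A|\le p_0+h=g-1$. Then $A$ misses some group $i$. Suppose that it also omits some $Mf_j$. The vector $\sum_kf_k$ is not in the span of the $f$'s and $v$'s other than $f_j$ and $v_i$. Projecting onto $\mathcal F$ then shows that $\|(I-P_A)\mu\|\to\infty$ as $M\to\infty$. If instead $A$ contains every $Mf_j$, then $e$ is the only true column it omits, and $\|(I-P_A)\mu\|=\gamma$. Thus $nC_{\min}=nC_{\min}^{(h)}=\gamma^2$ for large $M$.

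Let $B$ consist of $e$ and, from each group, a column whose signs agree with those of $\xi$ on its block. Then $|B|=p_0+h+2$. Fit $e$ by least squares and give the other columns of $B$ coefficient one. This yields
$$R(A_0)-R(B)\ge2cS-c^2gD-\chi^2_{p_0-1},$$
where $S$ is the sum of $|\xi_k|$ over the blocks and $\chi^2_{p_0-1}$ is the squared norm of the projection of $\xi$ onto the span of the $f_j$. The right side has mean at least $(2/\pi-1/4)gD>0.38\,gD$ and variance $O(gD)$. It therefore exceeds $gD/3$ with probability tending to one.

Deleting $e$ from $A_0$ increases $R$ by $(\gamma+e^T\xi)^2$. Since $\gamma\to\infty$, this is less than $4\gamma^2/3$ with probability tending to one. On these two events, if $A_0$ minimized $R(A)/2+\lambda|A|$, we would have
$$\frac{gD}{3(h+2)}<2\lambda<\frac{4\gamma^2}3=\frac{gD}{3(h+2)},$$
a contradiction. This also settles the first criterion in (9).

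Suppose finally that $\hat\beta^{ol}$ minimizes the second criterion with $\lambda>0$. Its coefficients on $A_0$ are almost surely nonzero. Each must exceed $\tau$ in modulus, since otherwise shrinking it would lower the penalty to first order and raise the loss only to second order. The two criteria then agree at $\hat\beta^{ol}$. The second never exceeds the first, so $\hat\beta^{ol}$ also minimizes the first, which has been excluded. For $\lambda=0$ the criteria coincide. ∎

**Proof of Lemma 2** Here $c>0$ depends only on $d$ and may decrease from line to line. Fix $\eta\in(0,1)$ with $(1-\eta)^3d>4$, and put $\gamma^2=(1-\eta)^2dL/2$.

We first bound the Bayes error for an arbitrary finitely supported prior on the band. Draw $\beta$ from the prior, let $A$ be its support, and let $\mu=X\beta$. With an independent $\zeta\sim N(0,I_p)$, define
$$Y_s=\sqrt s\,\mu+\xi,\qquad Z_r=\sqrt r\,\gamma1_A+\zeta,\qquad O=(Y_s,Z_r).$$
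Let $H(s,r)$ be the conditional entropy of $A$ given $O$. Put $\bar\mu=E(\mu\mid A,O)\in V_A$. Let $(\mu',A',\bar\mu')$ be a conditionally independent copy of $(\mu,A,\bar\mu)$ given $O$.

Guo et al. (2005, Theorem 2) proved that, for a square-integrable random vector $W$ independent of $\xi$, the mutual information satisfies
$$\frac d{ds}I(W;\sqrt sW+\xi)=\tfrac12E\|W-E(W\mid\sqrt sW+\xi)\|^2.$$
Apply this conditionally in the two decompositions
$$H(s,r)=H(A\mid Z_r)-I(\mu;Y_s\mid Z_r)+I(\mu;Y_s\mid Z_r,A)=H(A\mid Y_s)-I(1_A;Z_r\mid Y_s).$$
We obtain
$$\partial_sH=-\tfrac12E\|\bar\mu-E(\bar\mu\mid O)\|^2=-\tfrac14E\|\bar\mu-\bar\mu'\|^2,\qquad\partial_rH=-\tfrac14\gamma^2E|A\triangle A'|.$$
Since the prior is finitely supported, $H$ and these derivatives are continuous. Hence
$$\frac d{ds}H(s,1-s)=\tfrac14E\big\{\gamma^2|A\triangle A'|-\|\bar\mu-\bar\mu'\|^2\big\}.\tag{12}$$

To show that the conditional means inherit the separation, define the seminorm
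$$N_A(v)=\max_{B\subsetneq A}\frac{\|(P_A-P_B)v\|}{\sqrt{|A\setminus B|}},\qquad N_\emptyset=0.$$
By (10) and a union bound,
$$P(N_A(\xi)>1+z)\le\min\{1,\ \exp(ue^{-z^2/2})-1\}\le2ue^{-z^2/2}.$$
Since $\sqrt s(\bar\mu-\mu)=\xi-E(\xi\mid A,O)$, convexity and Jensen's inequality give, for $z\ge1$,
$$E\big(\tfrac12\sqrt s\,N_A(\bar\mu-\mu)-1-z\big)_+\le E\big(N_A(\xi)-1-z\big)_+\le2ue^{-z^2/2}.$$
Take $z=\frac12\eta^{3/2}\sqrt{dL}-2$ and apply Markov's inequality. As $u=p^{o(1)}$, for each $s\in[\eta,1]$ the bound
$$N_A(\bar\mu-\mu)\le\eta\sqrt{dL}\tag{13}$$
fails with probability at most $p^{-c}$. The same holds for the primed copy.

Suppose that (13) holds for both copies and $A\ne A'$. By symmetry, assume $|A'|\le|A|$. Since $\bar\mu'\in V_{A'}$ and $\bar\mu-\mu\in V_A$,
$$\begin{aligned}\|\bar\mu-\bar\mu'\|&\ge\|(I-P_{A'})\mu\|-\|(P_A-P_{A\cap A'})(\bar\mu-\mu)\|\\&\ge(1-\eta)\sqrt{dL\,|A\setminus A'|}\ \ge\ \gamma\sqrt{|A\triangle A'|}.\end{aligned}$$
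So the integrand in (12) is nonpositive outside an event of probability at most $2p^{-c}$. It never exceeds $2u\gamma^2=p^{o(1)}$. Integrating over $[\eta,1]$,
$$H(A\mid Y_1)\le H(\eta,1-\eta)+p^{-c}\le H(A\mid Z_{1-\eta})+p^{-c}.$$

The nonzero means in $Z_{1-\eta}$ equal $\theta\sqrt{2L}$, where $\theta^2=(1-\eta)^3d/4>1$. Thresholding at $\frac12(1+\theta)\sqrt{2L}$ recovers $A$ except with probability at most
$$p^{1-(1+\theta)^2/4}+u\,p^{-(\theta-1)^2/4}\le p^{-c}.$$
Since $A$ takes at most $(p+1)^u$ values, Fano's inequality gives $H(A\mid Z_{1-\eta})\le p^{-c}$. The Bayes error therefore satisfies
$$E\{1-\max_BP(A=B\mid Y_1)\}\le H(A\mid Y_1)\le p^{-c},$$
uniformly in the prior and the design.

Randomized selectors with values of size at most $u$ form a weak\*-compact convex subset of a finite product of copies of $L_\infty(\mathbb R^n)$. The prior-averaged error is affine in the prior, and is affine and weak\*-continuous in the selector. Under these conditions the minimax theorem (Fan 1953) allows the minimum over selectors and the supremum over finitely supported priors to be interchanged. Hence one randomized selector has error at most $p^{-c}$ on the whole band. Taking its most probable output at each $y$ at most doubles the error. ∎

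**Proof of Theorem 4** Fix $4<d<d_1$ and take $\phi$ from Lemma 2. For $j\in\mathbb Z$, put $s_j=e^{j/\sqrt n}$ and $\psi_j(y)=\phi(y/s_j)$. Write $j(s)=\lfloor\sqrt n\log s\rfloor$, and let $\nu=2\log(uL)$. Then $\nu\to\infty$, $\nu=o(L)$ and $\nu=o(n)$. Define
$$\tilde\sigma^2=\min_{|A|\le u}U(A,2uL),\qquad\mathcal J=\{j:\ j(\tilde\sigma)-uL\le j\le j(\tilde\sigma)\}.$$
Let $\check\sigma^2$ be the minimum of $U(A,\nu)$ over all $A$ that are $(\psi_j,\nu)$-stable for some $j\in\mathcal J$. If there is no such $A$, let $\check\sigma=\tilde\sigma$. The selector is $\tilde A=\psi_{j(\check\sigma)}(Y)$.

Put $j_0=j(\sigma)$. All estimates below are uniform in $(X,\sigma,\beta^0)$. Since $R(A_0)/\sigma^2\sim\chi^2_{n-p_0}$ and $n-p_0\ge n/2$, for every $z>0$,
$$\tfrac12\sqrt n\,\log\{U(A_0,z)/\sigma^2\}\le\sqrt{2z}+2z/\sqrt n+O_P(1),\tag{14}$$
where the last term does not depend on $z$.

Lemma 1 for constant selectors gives $P(\tilde\sigma\le\sigma)\le(p+1)^up^{-2u}\to0$. Together with (14) at $z=2uL$, this shows that $j_0\le j(\tilde\sigma)\le j_0+uL$ with probability tending to one. On that event,
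$$j_0\in\mathcal J\subseteq[j_0-uL,\ j_0+uL].$$
Applying Lemma 1 to each $\psi_j$ in this deterministic range gives
$$P(\check\sigma\le\sigma)\le(2uL+1)e^{-\nu}+o(1)\to0.\tag{15}$$

Next consider the vectors $Y/s_j$ for $j_0\le j\le j_0+2\sqrt\nu$, and the two perturbed responses in (4) for $A=A_0$, divided by $s_{j_0}$. Each is normal with a mean of the form $X\beta^0/s_j$. Since $s_j/\sigma\to1$, we have $\beta^0/s_j\in B_0(u,dL/n)$ for large $p$. The covariance eigenvalues are $\omega_i=1+O(\sqrt{\nu/n})$. The likelihood ratio with respect to the normal law with the same mean and identity covariance thus has second moment
$$\prod_{i=1}^n\{1-(\omega_i-1)^2\}^{-1/2}=e^{O(\nu)}=p^{o(1)}.$$
By Lemma 2 and the Cauchy–Schwarz inequality, $\phi$ fails to return $A_0$ on any one of these vectors with probability at most $p^{-c/2+o(1)}$. There are at most $2\sqrt\nu+3$ of them, so with probability tending to one it returns $A_0$ on all.

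On that event $A_0$ is $(\psi_{j_0},\nu)$-stable. When also $j_0\in\mathcal J$, we get $\check\sigma^2\le U(A_0,\nu)$. By (14) at $z=\nu$ and (15), $j_0\le j(\check\sigma)\le j_0+2\sqrt\nu$ with probability tending to one. On the intersection of these events, $\tilde A=\phi(Y/s_{j(\check\sigma)})=A_0$. ∎
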